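\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}

\begin{document}
\title{Variational Inequalities with Few Jumps along Each Line Can Be Solved at Nearly the Mirror Prox Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variational Inequalities with Few Jumps along Each Line}
\institute{}
\maketitle

\begin{abstract}
If a monotone operator satisfies $\|g(a)-g(b)\|_*\le L\|a-b\|+\delta$, then Mirror Prox solves the associated variational inequality in $O(L/\varepsilon+\delta^2/\varepsilon^2)$ oracle calls. A single jump of $g$ makes this estimate quadratic in $1/\varepsilon$. We prove that the inequality may fail on $m$ non-overlapping segments of every line, at the price of a factor polynomial in $m$ and polylogarithmic in $1/\varepsilon$ and in the size of the operator. In particular, operators that are Lipschitz apart from a bounded number of jumps on each line have complexity $\widetilde O(1/\varepsilon)$, with no residual error. The estimate holds in any proximal setup and depends neither on the dimension nor on the number of smooth pieces. The method is deterministic, needs none of the parameters of the operator, and returns an accuracy certificate.
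\end{abstract}

\section{Introduction}

A variational inequality (VI) with a monotone Lipschitz operator can be solved to accuracy $\varepsilon$ in $O(1/\varepsilon)$ oracle calls by Nemirovski's Mirror Prox \cite{Nem}, a descendant of Korpelevich's extragradient method \cite{Kor}. For operators that are only bounded, the dimension-free complexity is of order $1/\varepsilon^2$ \cite{NY}. It is natural to ask which discontinuous operators still admit the faster rate.

Stonyakin, Vorontsova and Alkousa \cite{SVA} approached this question through the jumps of the operator along line segments. If these jumps add up to at most $\delta$ and the operator is $L$-Lipschitz between them, then
\begin{equation}\label{lip}
\|g(a)-g(b)\|_*\le L\|a-b\|+\delta .
\end{equation}
In the notation of Sect.~\ref{sec:problem}, this implies the inequality tested by their method:
\begin{equation}\label{breg}
\langle g(y)-g(x),y-u\rangle\le LV(y,x)+LV(u,y)+\delta\|y-u\|\qquad\forall x,y,u\in Q.
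\end{equation}
Their main theorem gives, after $O(LR^2/\varepsilon)$ iterations, accuracy $\varepsilon$ plus a residual error proportional to $\delta$. They remove the residual at a cost of $O((LR^2/\varepsilon+\delta^2R^2/\varepsilon^2)\log\frac1\varepsilon)$ calls. The logarithm is not needed \cite{JNT}, even for universal methods \cite{UMP,CRSN}. In all these estimates, however, one jump is enough to produce the term $1/\varepsilon^2$.

The faster black-box rates known to us depend on other measures of size. Cutting-plane methods depend on the dimension \cite{NOR}. For convex minimization, Gladin \cite{Gla} replaces it by the dimension of a subspace close to all the subgradients. Zhang and Sra \cite{ZS} and Lin and Zhang \cite{LZ} obtain smooth rates for convex functions with unknown smooth pieces, with worst-case factors polynomial in the number of pieces. Each of these quantities can be arbitrarily large while every line meets only a bounded number of jumps (Example~\ref{ex:tube}).

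In this paper we allow \eqref{lip} to fail on $m$ segments of each line. Our contributions are the following.

-- We give an adaptive method which, for such operators defined on a neighborhood of the feasible set, certifies accuracy $\varepsilon$ after
\[
\widetilde O\left((m+1)^6\Big(1+\frac{LR^2}{\varepsilon}\Big)+(m+1)^8\frac{\delta^2R^2}{\varepsilon^2}\right)
\]
calls (Theorem~\ref{th:main}, quoted here for a neighborhood of radius $R$). The exceptional jumps enter only through logarithms. For fixed $m$ the estimate is optimal up to logarithms. Under \eqref{breg}, the same method attains the known estimate without logarithms.

-- We deduce the complexity $\widetilde O(1/\varepsilon)$, with no residual error, for the Fermat--Torricelli--Steiner problem with balls considered in \cite{SVA}, and for operators with infinitely many geometrically decreasing jumps on each line.

-- We prove two structural facts on which the analysis rests. A monotone operator with few jumps on each line is locally close to a gradient, and every subspace of dimension of order $m^2$ contains a direction along which the corresponding potential is almost affine.

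The first fact is a quantitative relative of the theorem of Saks and Yu \cite{SY} that finite-valued monotone maps on convex domains are cyclically monotone. The second uses equivariant topology to find a round planar section, an idea that comes from the approach to Dvoretzky's theorem which Milman \cite{Mil} attributes to Gromov. The method combines level-set projections \cite{LNN}, $\varepsilon$-subgradient descent \cite{BM} and center-of-gravity cuts. Cutting planes in a growing subspace appear in \cite{Gla}, and determinant bounds for greedily grown subspaces in \cite{DPW}.

\section{Problem Statement and Examples}\label{sec:problem}

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. We write $B(x,r)$ for closed balls in $E$ and $|\cdot|$ for the Euclidean norm of $\mathbb R^k$. Let $Q\subset E$ be a compact convex set with more than one point, and let $d$ be continuously differentiable and $1$-strongly convex on $Q$. Put
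\[
V(u,x)=d(u)-d(x)-\langle\nabla d(x),u-x\rangle,\quad x^0=\arg\min_Q d,\quad R^2=\max_{u\in Q}V(u,x^0).
\]
An oracle call at $y\in Q$ returns $g(y)\in E^*$, and hence the affine function
\[
\psi_y(u)=\langle g(y),y-u\rangle .
\]
An \emph{$\varepsilon$-certificate} \cite{NOR} is a probability vector $(\lambda_y)$ on the queried points such that $\max_{u\in Q}\sum_y\lambda_y\psi_y(u)\le\varepsilon$. If $g$ is monotone, then $\widetilde y=\sum_y\lambda_y y$ solves the VI to accuracy $\varepsilon$:
\begin{equation}\label{gap}
\sup_{u\in Q}\langle g(u),\widetilde y-u\rangle\le\varepsilon .
\end{equation}
For convex minimization and convex-concave saddle point problems, a certificate also bounds the objective error and the duality gap of $\widetilde y$.

\begin{definition}
Let $U\subset E$ be open and convex, and let $h:U\to E^*$. A segment $[a,b]\subset U$ is \emph{exceptional} if $\|h(a)-h(b)\|_*>L\|a-b\|+\delta$. The operator $h$ is \emph{$(\delta,L)$-Lipschitz with $m$ exceptions} if no line contains $m+1$ exceptional segments with pairwise disjoint relative interiors.
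\end{definition}

For $m=0$ this is \eqref{lip}. Call $s\in E^*$ \emph{admissible} for a monotone $h$ at $y$ if $\langle s-h(v),y-v\rangle\ge0$ for all $v\in U$. The value $h(y)$ is admissible. If $h$ is a selection of subgradients of a convex function, so is every subgradient at $y$.

\medskip\noindent\textbf{Assumption A.} Let $\rho\in(0,\infty]$ and $U=\{v:\operatorname{dist}(v,Q)<\rho\}$. There are a decomposition $g=g_1+g_2$ on $Q$ and a monotone operator $h:U\to E^*$ such that
\begin{itemize}
\item[(i)] $h$ is $(\delta,L)$-Lipschitz with $m$ exceptions, and $g_1(y)$ is admissible for $h$ at each $y\in Q$;
\item[(ii)] $g_2$ satisfies \eqref{lip} on $Q$;
\item[(iii)] $\|h\|_*\le G$ on $U$ and $\|g\|_*\le G$ on $Q$.
\end{itemize}
The method sees only the sum $g$, and only at points of $Q$.

\begin{example}\label{ex:fts}
Let $\Phi$ be the sum of the Euclidean distances to $n$ closed balls with centers $A_j$ and radii $r_j>0$. It has the subgradient $h(x)=\sum_j (x-A_j)/|x-A_j|$, where the sum runs over the balls not containing $x$. Take $L\ge\sum_j1/r_j$ and $\delta=0$. An exceptional segment must contain points both inside and outside some ball. On a given line, each ball accounts for at most two non-overlapping segments of this kind, so $m=2n$. Now add smooth convex constraints, as in \cite[Sect.~4]{SVA}. On a compact convex set of points and nonnegative multipliers, the operator of the Lagrangian is monotone, and it is the sum of a selection of $(\partial\Phi,0)$ and a Lipschitz operator. Thus Assumption A holds with $\delta=0$ and $\rho=\infty$, although the operator has jumps of size at least $1$.
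\end{example}

\begin{example}\label{ex:tube}
Let $Q$ be the Euclidean unit ball, $\rho=1$, $\lambda>0$ and $0<\theta<1$. For an unknown orthonormal basis $(a_j)$ of $E$, consider
\[
h(x)=\lambda\sum_{j:\,|\langle a_j,x\rangle|>\theta}\operatorname{sign}\langle a_j,x\rangle\,a_j ,
\]
a subgradient of $\lambda\sum_j(|\langle a_j,x\rangle|-\theta)_+$. A point of $U$ lies in at most $4/\theta^2$ of the half-spaces $\{\pm\langle a_j,x\rangle>\theta\}$, and a half-space that meets a segment contains one of its endpoints. Hence $h$ is $(0,0)$-Lipschitz with $\lfloor8/\theta^2\rfloor$ exceptions, and $|h|\le2\lambda/\theta$. These parameters do not depend on $\dim E$. In contrast, $h$ has more than $2\dim E$ pieces, and its jumps form an orthogonal basis of $E$. Any monotone Lipschitz operator may be added to $h$.
\end{example}

\begin{example}\label{ex:tails}
Suppose that on every line countably many points carry nonnegative weights, and that $\|h(a)-h(b)\|_*$ is at most $L\|a-b\|$ plus the total weight in $[a,b]$. This is the situation of \cite[Definition~1]{SVA}, where the weights are diameters of subdifferentials. Let $\delta_j$ bound, on every line, the weight that remains after removing the $j$ heaviest points. Then, for every $j$, the operator $h$ is $(\delta_j,L)$-Lipschitz with $2j$ exceptions. The analysis of \cite{SVA} corresponds to $j=0$. In \cite[Example~3]{SVA} one has $\delta_j=2^{-j}\delta_0$.
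\end{example}

\section{Two Estimates for Monotone Operators with Few Jumps}

In this section $h:U\to E^*$ is monotone, bounded by $G$, and $(\delta,L)$-Lipschitz with $m$ exceptions. For $a,b\in U$ put
\[
I(a,b)=\int_0^1\langle h(a+t(b-a)),b-a\rangle\,dt .
\]
The integrand is nondecreasing, and $I(b,a)=-I(a,b)$.

Both proofs use mollification. Let $F$ be a bounded monotone map on an open convex subset of $\mathbb R^k$. It is continuous almost everywhere, hence measurable. Let $F_\sigma$ be its convolution with a smooth probability density supported in the ball of radius $\sigma$. Then $F_\sigma$ is smooth and monotone. Averaging the monotonicity inequality shows that if $\sigma\to0$, $v_\sigma\to v$ and $F_\sigma(v_\sigma)\to s$, with $v$ in the domain, then $s$ is admissible for $F$ at $v$. Consequently,
\begin{equation}\label{sand}
\langle F(v-tw),w\rangle\le\langle s,w\rangle\le\langle F(v+t'w),w\rangle\qquad(t,t'>0)
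\end{equation}
whenever the arguments lie in the domain.

\begin{lemma}\label{lem:circ}
For every triangle $abc\subset U$ with sides at most $D$ and every integer $J\ge0$,
\[
|I(a,b)+I(b,c)+I(c,a)|\le6LD^2+6(1+12mJ)\delta D+7GD\sqrt{m2^{-J}} .
\]
\end{lemma}

\begin{proof}
The left side, which we call the circulation, vanishes for a degenerate triangle. Otherwise, repeated midpoint subdivision gives $4^j$ triangles of level $j$, whose edges lie on $3\cdot2^j$ lines. Call a triangle \emph{bad} if one of its edges contains an exceptional segment, and \emph{good} otherwise. Each line carries at most $m$ such edges of level $j$, so at most $6m2^j$ triangles of level $j$ are bad. Starting from $abc$, subdivide only bad triangles, and stop at level $J$. The signed circulations of the resulting leaves add up to that of $abc$.

On the boundary of a good leaf of level $j$, the operator $h$ differs from its value at a fixed vertex by at most $2(LD2^{-j}+\delta)$. A constant operator has zero circulation, so this leaf contributes at most $6LD^24^{-j}+6\delta D2^{-j}$. The numbers $4^{-j}$ sum to $1$ over all leaves, and there are at most $12m2^j$ leaves of each level $j\ge1$. This gives the first two terms.

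For the bad leaves, use the coordinates $v=a+\xi_1(b-a)+\xi_2(c-a)$ and put
\[
F(\xi)=\big(\langle h(v),b-a\rangle,\ \langle h(v),c-a\rangle\big).
\]
This is a monotone map from a neighborhood of the standard triangle $T$ to $[-GD,GD]^2$. The Jacobian $M$ of $F_\sigma$ has a positive semidefinite symmetric part $M_s$. Hence, for $\eta>0$,
\[
\det(M+\eta\,\mathrm{Id})=\det(M_s+\eta\,\mathrm{Id})+\tfrac14(\operatorname{curl}F_\sigma)^2\ge\tfrac14(\operatorname{curl}F_\sigma)^2 .
\]
The map $F_\sigma+\eta\,\mathrm{Id}$ is injective and sends $T$ into a square of side $2GD+\eta$. Changing variables and letting $\eta\to0$, we obtain $\int_T(\operatorname{curl}F_\sigma)^2\le16G^2D^2$.

The bad leaves have total area at most $3m2^{-J}$. By Green's formula and the Cauchy--Schwarz inequality, the sum of the circulations of $F_\sigma$ around them is at most $4GD\sqrt{3m2^{-J}}$ in absolute value. Along any edge, the tangential component of $F$ is monotone, and by \eqref{sand} that of $F_\sigma$ converges to it at each of its continuity points. By dominated convergence the same bound holds for $F$. \qed
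\end{proof}

We use the following Borsuk--Ulam theorem \cite{Mun}: if $p$ is prime, $\mathbb Z_p$ acts freely on the sphere $S^N$, and $N\ge(p-1)M$, then every continuous map $S^N\to\mathbb R^M$ is constant on some orbit. Put $n=6m+3$, fix a prime $p\in[8n,16n]$, and let
\begin{equation}\label{k}
k=2np\le2^{11}(m+1)^2 .
\end{equation}

\begin{lemma}\label{lem:flat}
Let $B(z,2D)\subset U$, and let $W:\mathbb R^k\to E$ be linear with $\|Wc\|\le D|c|$. There is a unit vector $c$ such that
\[
I(z,z+Wc)+I(z,z-Wc)\le17LD^2+44(m+1)\delta D .
\]
\end{lemma}

\begin{proof}
The map $F(c)=W^*\big(h(z+Wc)-h(z-Wc)\big)$ is bounded and monotone on $\{|c|<2\}$, and $F(0)=0$. By monotonicity of $h$, the quantity to be estimated is at most $\langle F(c),c\rangle$.

Identify $\mathbb R^k$ with $\mathbb C^{np}$, keeping the real inner product. Put $\theta=2\pi/p$ and $\omega=e^{\mathrm i\theta}$. For $0\le j\le n$ put $a_j=1/\cos j\theta$ and $t_j=\tan j\theta$. Since $n\theta\le\pi/4$, we have $a_j\le\sqrt2$. Multiplication by $\omega$ generates a free action of $\mathbb Z_p$ on $S^{k-1}$, and $k-1\ge2n(p-1)$. So for small $\sigma$ the map
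\[
c\mapsto\big(\langle F_\sigma(a_jc),c\rangle,\ \langle F_\sigma(a_jc),\mathrm ic\rangle\big)_{j=1}^n
\]
is constant on the orbit of some unit vector $c_\sigma$. Choose a sequence $\sigma\to0$ along which $c_\sigma\to c$ and all the vectors $F_\sigma(a_j\omega^lc_\sigma)$ converge, with limits $s_{j,l}$. There are then numbers $\alpha_j,\beta_j$ such that
\[
\langle s_{j,l},\omega^lc\rangle=\alpha_j,\qquad\langle s_{j,l},\mathrm i\omega^lc\rangle=\beta_j\qquad(1\le j\le n,\ l\in\mathbb Z_p).
\]
Monotonicity along rays, together with \eqref{sand} and $a_1>1$, gives
\[
0\le\alpha:=\langle F(c),c\rangle\le\alpha_1\le\dots\le\alpha_n .
\]

Now consider the tangent line $c+t\,\mathrm ic$. It passes through the points $a_j\omega^{\pm j}c=c\pm t_j\mathrm ic$. Since $\mathrm ic=(\sin l\theta)\,\omega^lc+(\cos l\theta)\,\mathrm i\omega^lc$, we have
\[
\langle s_{j,j}-s_{j,-j},\mathrm ic\rangle=2\alpha_j\sin j\theta .
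\]
Let $\tau(t)=\langle F(c+t\,\mathrm ic)-F(c-t\,\mathrm ic),\mathrm ic\rangle$. By \eqref{sand}, $\tau(t_{j-1})\le2\alpha_j\sin j\theta\le\tau(t_{j+1})$ for $1\le j<n$. Therefore, for $0\le j\le n-3$,
\begin{equation}\label{incr}
\tau(t_{j+3})-\tau(t_j)\ge2\alpha_{j+2}\sin(j+2)\theta-2\alpha_{j+1}\sin(j+1)\theta\ge\sqrt2\,\alpha\theta .
\end{equation}

Each of the $2m+1$ indices $j=0,3,\dots,6m$ determines four segments
\[
\{z\pm Wc\pm tW(\mathrm ic):\ t_j\le t\le t_{j+3}\},
\]
each of length at most $6\theta D$. For a fixed sign of $Wc$, all these segments lie on one line and do not overlap, unless they are single points. So at most $2m$ segments in total are exceptional, and for some $j$ none of the four is. For this $j$ the left side of \eqref{incr} is at most $4D(6\theta LD+\delta)$. Thus $\sqrt2\,\alpha\le24LD^2+2p\delta D/\pi$, and the claim follows from $p\le96m+48$. \qed
\end{proof}

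\section{Adaptive Method for Variational Inequalities with Adaptation to Jumps}

Let $S$ be the set of those $u\in Q$ for which $\psi_y(u)\ge\varepsilon$ at all points $y$ queried so far. When $S$ is empty, the minimax theorem provides an $\varepsilon$-certificate. The method repeatedly removes from $S$ a Bregman ball
\[
X=\{u\in Q:V(u,x)\le r^2/2\}\subset B(x,r)
\]
around the current point $x$, and then projects $x$ onto what is left.

Algorithm~\ref{alg:local} removes one ball. It first tries a Mirror Prox step. If this is not enough, it makes central cuts in the image of $X$ under a linear map $\pi$, adding a coordinate to $\pi$ whenever a cut fails to remove the center of the image. For its current set $Y$ of points we write
\[
P(t)=\{u\in X:\psi_y(u)\ge t\ \ \forall y\in Y\}.
\]
Algorithm~\ref{alg:main} chooses the radius by backtracking.

\begin{algorithm}[ht]
\caption{$\mathrm{Local}(x,r)$.}\label{alg:local}
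\begin{enumerate}
\item Query $x$ and $y=\arg\min_{u\in Q}\{\langle g(x),u\rangle+\varepsilon r^{-2}V(u,x)\}$. If $\psi_y<\varepsilon$ on $X$, stop.
\item Put $z:=x$. Let $\Delta$ be the least number of the form $2^i\varepsilon/4$, $i=0,1,\dots$, with $\Delta\ge\max_X\psi_x$.
\item Start a new \emph{round}: put $Y:=\{z\}$, and let $\pi:E\to\mathbb R^0$ be the trivial map.
\item If $P(4\Delta)=\emptyset$, then stop if $\Delta=\varepsilon/4$, and otherwise halve $\Delta$ and go to item 3.
\item Choose $u\in P(3\Delta)$ such that $\pi(u)$ is the centroid of $\pi(P(3\Delta))$.
\item Let $T\ge1$ be the least integer with $2^{-T}\psi_z(u)\le\Delta$. For $i=T,T-1,\dots$ query $y_i=z+2^{-i}(u-z)$ and put $b_i=\langle g(y_i),z-u\rangle$, until
\[
b_i\le2\Delta\qquad\text{or}\qquad\textstyle\sum_{j=i}^T2^{-j}b_j\ge\Delta .
\]
Denote the last $y_i,b_i$ by $y,b$.
\item If $b>2\Delta$ (\emph{descent}), put $z:=y$ and go to item 3.
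\item Otherwise (\emph{cut}), add $y$ to $Y$. If $\pi(u)$ still belongs to $\pi(P(3\Delta))$, append to $\pi$ the coordinate $s=g(y)/(\Delta+\eta)$, where $\eta=\max\{\psi_y(z),0\}$. Go to item 4.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Mirror Prox with Adaptation to Jumps.}\label{alg:main}
\textbf{Input:} $\varepsilon>0$. Put $x:=x^0$. For each stage $\nu=0,1,\dots$, and for $i=0,\dots,\nu$:
\begin{enumerate}
\item Run $\mathrm{Local}(x,2^{-i}R)$, interrupting it if it asks for more than $4^{\nu-i}$ oracle calls.
\item If $S=\emptyset$, return an $\varepsilon$-certificate and the point $\widetilde y$.
\item If the run was interrupted, pass to the next pair $(\nu,i)$. Otherwise put $x:=\arg\min_{u\in S}V(u,x)$ and go to item 1.
\end{enumerate}
\end{algorithm}

The loop in item 6 ends at $i=1$ at the latest: if all the $b_j$ exceed $2\Delta$, then the sum exceeds $\Delta$. Note also that $S\cap X=\emptyset$ whenever Algorithm~\ref{alg:local} stops.

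The following quantities are used only in the analysis. With $k$ from \eqref{k}, let
\[
\ell=\Big\lceil\log_2\Big((m+2)\Big(2+\frac{GR}\varepsilon\Big)\Big)\Big\rceil\ge2,\qquad q=16k\ell,
\]
\[
D=c_0\min\left\{R,\ \rho,\ \sqrt{\frac{\varepsilon}{\ell L}},\ \frac{\varepsilon}{(m+1)\ell^2\delta}\right\}.
\]
Here $c_0\in(0,1/3)$ is a sufficiently small absolute constant, and fractions with zero denominator are $+\infty$. The constants in the two theorems below are absolute.

\begin{theorem}\label{th:local}
Under Assumption A, for every $x\in Q$ and $0<r\le D/(20q)$, Algorithm~\ref{alg:local} stops after $O(q\ell^3)$ oracle calls.
\end{theorem}

\begin{proof}
Put $\kappa=\varepsilon/(32\ell)$ and $\Lambda=2^{\ell+2}$. Since $\Delta\ge\varepsilon/4$ and $r\le R$,
\begin{equation}\label{range}
|\langle g(y),u-u'\rangle|\le2Gr\le\Lambda\Delta\qquad(y,u,u'\in X).
\end{equation}
In particular, $T\le\ell+2\le2\ell$ and $T\kappa\le\Delta/4$.

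\smallskip\emph{Step 1: an approximate potential.} On $B(x,3D)\subset U$ define the bounded function $f(v)=I(x,v)+\langle g_2(x),v-x\rangle$. We claim that
\begin{equation}\label{sub}
f(y)-f(v)\le\psi_y(v)+\kappa\qquad(y\in X,\ v\in B(x,3D)).
\end{equation}
We also claim that for every $z\in X$ and every linear $W:\mathbb R^k\to E$ with $\|Wc\|\le D|c|$, some unit vector $c$ satisfies
\begin{equation}\label{flat}
f(z+Wc)+f(z-Wc)-2f(z)\le\kappa .
\end{equation}
Let $\Gamma$ be the bound of Lemma~\ref{lem:circ} for sides at most $6D$ and $J=4\ell$. Admissibility gives $I(y,v)\ge\langle g_1(y),v-y\rangle$, so
\[
f(v)-f(y)\ge I(y,v)-\Gamma+\langle g_2(x),v-y\rangle\ge-\psi_y(v)-\Gamma-4D(LD+\delta).
\]
By Lemmas~\ref{lem:circ} and~\ref{lem:flat}, for some $c$ the left side of \eqref{flat} is at most $2\Gamma+17LD^2+44(m+1)\delta D$. Each of the quantities $LD^2$, $(m+1)\ell\delta D$ and $GD\sqrt m\,2^{-2\ell}$ is at most $c_0\varepsilon/\ell$; for the last one, use $GR\sqrt m\le2^\ell\varepsilon$. Both claims follow if $c_0$ is small enough.

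\smallskip\emph{Step 2: the number of rounds.} Consider item 6, and let $y=y_i$ be its last point. By \eqref{sub},
\[
f(y_T)-f(z)\le-2^{-T}b_T+\kappa,\qquad f(y_j)-f(y_{j+1})\le-2^{-j-1}b_j+\kappa\quad(i\le j<T).
\]
In a descent, $b_i,\dots,b_T$ are positive and $\sum_{j=i}^T2^{-j}b_j\ge\Delta$. Hence
\begin{equation}\label{desc}
f(y)\le f(z)-\Delta/2+T\kappa\le f(z)-\Delta/4 .
\end{equation}
In the opposite direction, \eqref{sub} gives
\[
f(z)-f(y_T)\le\Delta+\kappa,\qquad f(y_j)-f(y_{j-1})\le2^{-j}b_j+\kappa\quad(i<j\le T).
\]
As the loop did not end earlier, $\sum_{j>i}2^{-j}b_j<\Delta$. Thus
\begin{equation}\label{null}
f(z)\le f(y)+9\Delta/4\qquad\text{for all }y\in Y .
\end{equation}
If $P(4\Delta)=\emptyset$, then every $v\in X$ has $\psi_y(v)<4\Delta$ for some $y\in Y$. By \eqref{sub} and \eqref{null}, this implies $f(z)-\inf_Xf\le7\Delta$. So $f(z)-\inf_Xf\le14\Delta$ after each halving, and the same holds after item 2 by \eqref{sub}. By \eqref{desc} there are at most $56$ descents for each value of $\Delta$. There are $O(\ell)$ such values, and therefore $O(\ell)$ rounds.

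\smallskip\emph{Step 3: the map $\pi$ has fewer than $q$ coordinates.} Fix a round, and consider a cut at which a coordinate $s$ is appended. Write $y=z+t(u-z)$, where $0<t\le1/2$. Then $\psi_y(z)=-tb$ and $\psi_y(u)=(1-t)b$ with $b\le2\Delta$. For either sign of $b$ it follows that $\psi_y(u)\le2\Delta-\eta$. The test in item 8 gives a point $u'\in X$ with $\psi_y(u')\ge3\Delta$ and with the same old coordinates as $u$. Therefore
\[
\langle s,u-u'\rangle=\frac{\psi_y(u')-\psi_y(u)}{\Delta+\eta}\ge1 .
\]
So the coordinates $s_1,s_2,\dots$ of $\pi$ come with vectors $w_1,w_2,\ldots\in X-X$ such that
\begin{equation}\label{tri}
\langle s_i,w_j\rangle=0\quad(i<j),\qquad\langle s_j,w_j\rangle\ge1 .
\end{equation}
Moreover, for $\|w\|\le D$, inequalities \eqref{sub} and \eqref{null} give
\begin{equation}\label{grow}
f(z+w)-f(z)\ge\langle g(y),w\rangle-\eta-\tfrac94\Delta-\kappa\ge(\Delta+\eta)\big(\langle s,w\rangle-3\big).
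\end{equation}

Suppose that $q$ coordinates have been appended. The matrix $A=(\langle s_i,w_j\rangle)_{i,j\le q}$ has $\det A\ge1$ by \eqref{tri}, and its entries are bounded in absolute value by $\Lambda$ by \eqref{range}. Its singular values $\sigma_1\ge\dots\ge\sigma_q$ thus satisfy $1\le(q\Lambda)^k\sigma_{k+1}^{q-k}$. By \eqref{k}, $\log_2(q\Lambda)\le17+4\ell\le16\ell-1$, that is, $(q\Lambda)^k\le2^{q-k}$. Hence $\sigma_{k+1}\ge1/2$.

It follows that there is a $k$-dimensional subspace of $\mathbb R^q$ on which $|Ac|\ge|c|/2$ and $\langle g(z),\sum_jc_jw_j\rangle=0$. On this subspace define $Wc=10\sqrt q\sum_jc_jw_j$. Then $\|Wc\|\le20qr|c|\le D|c|$. Take a unit vector $c$ satisfying \eqref{flat}, and put $w=Wc$. We have $\max_i|\langle s_i,w\rangle|\ge10|Ac|\ge5$. Replacing $c$ by $-c$ if necessary, we may assume that $\langle s_i,w\rangle\ge5$ for some $i$. Then $f(z+w)-f(z)\ge2\Delta$ by \eqref{grow}. On the other hand, $f(z-w)-f(z)\ge-\kappa$ by \eqref{sub}, because $\langle g(z),w\rangle=0$. Since $2\Delta-\kappa>\kappa$, this contradicts \eqref{flat}.

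\smallskip\emph{Step 4: the length of a round.} Consider an execution of item 5 at which $\pi$ has $j$ coordinates and the round has made $N_0$ cuts that appended no coordinate. We give $\mathbb R^0$ volume $1$, and claim that
\begin{equation}\label{vol}
\frac{\Lambda^{-j}}{j!}\le\operatorname{vol}_j\pi(P(3\Delta))\le\Lambda^j(1-1/e)^{N_0}.
\end{equation}
If a convex compact set in $\mathbb R^j$ contains a unit segment parallel to the last axis, its volume is at least $1/j$ times that of its projection along this axis. Indeed, the chord length is a concave function on the projection, so its subgraph contains a cone of height $1$. By \eqref{tri} and induction, $\operatorname{vol}_j\pi(X)\ge1/j!$. By item 4 there is a point $u_*\in P(4\Delta)$, and $u_*+\Lambda^{-1}(X-u_*)\subset P(3\Delta)$ by \eqref{range}. This proves the lower bound. The argument uses only $r\le R$, so the centroid is well defined in every run made by Algorithm~\ref{alg:main}.

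For the upper bound, appending a coordinate multiplies the volume by at most $\Lambda$, again by \eqref{range}. Any other cut leaves a convex subset of the old image that omits its centroid. By Gr\"unbaum's theorem \cite{Gru}, a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. This proves \eqref{vol}.

Since $j<q$ and $\log(q\Lambda)=O(\ell)$, we obtain $N_0=O(q\ell)$. So each of the $O(\ell)$ rounds executes item 6 at most $O(q\ell)$ times, and each execution makes at most $2\ell$ calls. \qed
\end{proof}

\begin{theorem}\label{th:main}
In each of the following cases, Algorithm~\ref{alg:main} returns an $\varepsilon$-certificate after $N$ oracle calls. In particular, its output satisfies \eqref{gap} if $g$ is monotone.
\begin{itemize}
\item[(a)] If Assumption A holds, then
\begin{equation}\label{main}
N=O\left((m+1)^6\ell^6\left(1+\frac{R^2}{\rho^2}+\ell\,\frac{LR^2}{\varepsilon}+(m+1)^2\ell^4\,\frac{\delta^2R^2}{\varepsilon^2}\right)\right).
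\end{equation}
\item[(b)] If $g$ is bounded and satisfies \eqref{breg} on $Q$, then
\[
N=O\left(1+\frac{LR^2}{\varepsilon}+\frac{\delta^2R^2}{\varepsilon^2}\right).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that a run with radius $r$ is followed by a projection $x\mapsto x^+$. Then $x^+\notin X$, and the optimality condition for $x^+$ gives
\[
V(u,x^+)\le V(u,x)-V(x^+,x)\le V(u,x)-r^2/2\qquad\forall u\in S .
\]
The sets $S$ decrease. Summing these inequalities with $u$ in the set used for the latest projection, we see that at all times $\sum r^2\le2R^2$ over such runs.

In stage $\nu$, a run with radius $r$ makes at most $4^\nu r^2/R^2$ calls. So the runs followed by projections cost at most $2\cdot4^\nu$. The interrupted runs cost at most $\sum_i4^{\nu-i}\le\frac43\,4^\nu$, and a final run costs at most $4^\nu$. The whole stage makes at most $5\cdot4^\nu$ calls.

Assume that, for some $r=2^{-i}R$, the procedure $\mathrm{Local}(x,r)$ stops within $K$ calls for every $x\in Q$. In the first stage with $4^{\nu-i}\ge K$, no run with this radius is interrupted, so the algorithm cannot get beyond that stage. Summing over the stages gives
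\begin{equation}\label{total}
N=O(KR^2/r^2).
\end{equation}

For (a), take the largest $r=2^{-i}R$ with $r\le D/(20q)$. Theorem~\ref{th:local} and \eqref{total} give $N=O(q^3\ell^3R^2/D^2)$. This is \eqref{main}, since $q=O((m+1)^2\ell)$.

For (b), take the largest $r=2^{-i}R$, $i\ge0$, for which $\gamma:=\varepsilon/r^2\ge L+2\delta^2/\varepsilon$. The point $y$ in item 1 of Algorithm~\ref{alg:local} satisfies
\[
\langle g(x),y-u\rangle\le\gamma\big(V(u,x)-V(u,y)-V(y,x)\big)\qquad\forall u\in Q.
\]
Adding \eqref{breg}, we obtain for $u\in X$
\[
\psi_y(u)\le\frac\varepsilon2-\frac{\delta^2}{\varepsilon}\|y-u\|^2+\delta\|y-u\|\le\frac{3\varepsilon}4 .
\]
So \eqref{total} applies with $K=2$. \qed
\end{proof}

\begin{remark}
Part (b) has the known order \cite{JNT,UMP}. It shows that the method loses at most a constant factor against that estimate under the hypothesis of \cite{SVA}. The new statement is part (a). In Examples~\ref{ex:fts} and~\ref{ex:tube} it applies with $\delta=0$, and it replaces the estimate $O(\varepsilon^{-2})$ by $O(\varepsilon^{-1}\log^7\frac1\varepsilon)$.
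\end{remark}

\begin{remark}
The method uses none of $m,L,\delta,G,\rho$, so \eqref{main} can be minimized over all valid parameters. Let $g$ be the sum of a Lipschitz operator and a bounded monotone operator from Example~\ref{ex:tails}. If $\delta_j\le2^{-j}\delta_0$, the choice $j=\lceil\log_2(2+\delta_0R/\varepsilon)\rceil$ gives $N=\widetilde O(1+R^2/\rho^2+LR^2/\varepsilon)$. If $\delta_j=O(j^{-s})$ with $s>4$, the choice $j\approx\varepsilon^{-1/(2s-2)}$ gives $N=\widetilde O(\varepsilon^{-1-3/(s-1)})$, which is still better than $\varepsilon^{-2}$.
\end{remark}

\begin{remark}
Inexact oracles are covered as well. Suppose that $g$ is monotone and satisfies Assumption A, and that the oracle returns $\widetilde g(y)$ with $\|\widetilde g(y)-g(y)\|_*\le\zeta$. Absorbing the error into $g_2$, we see that \eqref{main} holds for $\widetilde g$ with $\delta+2\zeta$ and $G+\zeta$ in place of $\delta$ and $G$. The output satisfies \eqref{gap} for the true operator with $\varepsilon+\zeta\operatorname{diam}Q$ in place of $\varepsilon$. The jumps do not contribute to this error.
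\end{remark}

\begin{remark}
For fixed $m$ and $\rho\ge R$, estimate \eqref{main} is optimal up to logarithms among deterministic methods that return a certificate in high-dimensional Euclidean spaces. Indeed, the class contains bilinear saddle point problems, which need $\Omega(LR^2/\varepsilon)$ calls \cite{OX}, and the minimization of $\delta/2$-Lipschitz convex functions, which needs $\Omega(\delta^2R^2/\varepsilon^2)$ calls \cite{NY}.

Some polynomial dependence on $m$ is also necessary. For a maximum of $m+1$ affine functions, the gradient of the first active function changes at most $m$ times along a line, so it is $(0,0)$-Lipschitz with $m$ exceptions. On such functions the classical resisting oracle \cite{NY} forces $\Omega(\min\{m,G^2R^2/\varepsilon^2\})$ calls.
\end{remark}

\section{Conclusion}

A bounded number of jumps on each line, of any size, changes the oracle complexity of a monotone variational inequality only by logarithmic factors. For such operators, and for operators with geometrically decreasing jumps, this removes the residual error in the main theorem of \cite{SVA} while keeping a complexity near $1/\varepsilon$.

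The result has limits. It concerns oracle calls, and we have neither bounded the cost of the centroids and projections nor tested the method numerically. The discontinuous part of the operator must extend to a neighborhood of $Q$. We do not claim that the exponents of $m$ and $\ell$ are optimal, and we obtain no improvement over $\varepsilon^{-2}$ when only the sum of the jumps is known to be bounded.

\end{document}
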